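\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normf}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{No spurious local minima in non-square matrix sensing \\ via a reduction to rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Kyrillidis, Caramanis and Sanghavi proved that, under the restricted isometry property (RIP), every second-order critical point of the factored non-square matrix sensing problem is close to the target. We give a one-page proof of their theorem, with a better constant and with RIP only at rank $2r$. We rotate the critical point and the target until their cross Gram matrix is diagonal, and then compare them one column at a time. For each column, the inequality needed is $2st\le s^2+t^2$.
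\end{abstract}

\section{Introduction and Problem Formulation}

Given a linear map $\A:\R^{m\times n}\to\R^p$ and observations $b\in\R^p$, we study the problem
\begin{equation}\label{eq:problem}
\underset{U\in\R^{m\times r},\,V\in\R^{n\times r}}{\text{minimize}}\quad
F(W):=\underbrace{\norm{\A(UV^\top)-b}^2}_{f(W)}
+\underbrace{\tfrac14\normf{U^\top U-V^\top V}^2}_{g(W)},
\qquad W=\begin{bmatrix}U\\V\end{bmatrix}.
\end{equation}
The aim is to recover a matrix $X^\star$ of rank at most $r$ from $b\approx\A(X^\star)$. The product $UV^\top$ enforces the rank constraint, in the manner of Burer and Monteiro \cite{BM}, and the regularizer $g$ of Tu et al.\ \cite{Tu} keeps the two factors on the same scale. Although $F$ is not convex, Park et al.\ \cite[Theorem 2.1]{Park} showed that under RIP all its second-order critical points recover $X^\star$ up to the noise level.

\textit{Contributions:} We give a short, self-contained proof of that theorem, including its noise bound. The proof consists of Sections \ref{sec:lift} and \ref{sec:proof}. Its only matrix decomposition is the SVD of one $r\times r$ matrix. It has no case distinction, and it never needs an explicit formula for the gradient of $f$ or $g$. Section \ref{sec:more}, which the proof does not use, shows that the same argument also gives the strict saddle property and the optimal RIP threshold.

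\paragraph{Related work.}
Bhojanapalli et al.\ \cite{BNS} settled the positive semidefinite (PSD) case by summing the second-order condition over the columns of $W-W^\star R$, where $W^\star$ is the target and $R$ is orthogonal. Park et al.\ \cite{Park} extended this to \eqref{eq:problem}. Their proof imports a matrix inequality from \cite{BNS}, with constants $1/8$ and $34/8$, and controls one of its terms by a separate first-order estimate at rank $4r$.

The two simplest later arguments that we know are these. Ge, Jin and Zheng \cite{GJZ} use the single direction $Z=W-W^\star R$, with $R$ solving a Procrustes problem. They need an identity for the Hessian along $Z$ and the matrix inequality $\normf{ZZ^\top}^2\le2\normf{WW^\top-W^\star W^{\star\top}}^2$; McRae \cite{McRae26} gives a recent variant. Ha, Liu and Barber \cite{HLB} show that second-order critical points are fixed points of projected gradient descent. They use singular vectors of both $UV^\top$ and the gradient, treat rank-deficient points separately, and rely on the Eckart--Young theorem. To reach the bound of \cite{Park} by this route, one also proves that critical points are balanced \cite{Zhu} and converts an error in $UV^\top$ into an error in $WW^\top$. Our proof needs none of these steps; the geometric work is done by the single display \eqref{eq:columns}. Other papers \cite{ZBL,RZhang,MZ,TZhang} pursue the optimal RIP constant, which is $1/2$.

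Several of our ingredients come from this literature. Moving one column at a time is from \cite{BNS}. Subtracting from the target a matrix in the column space of $W$ appears in \cite{RZhang,McRae25}. The lifting to $WW^\top$ and the sign of the cross term in \eqref{eq:cross} are used in \cite{Park}. That $g$ completes $f$ to a near-isometry is from \cite{GJZ}; see also \cite[Eq.~(24)]{McRae26}. The conclusion of Lemma \ref{lem:key} is a PSD form of the fixed-point property in \cite{HLB}. What we have not seen elsewhere is the proof of that lemma by diagonalizing the cross Gram matrix, and the way Section \ref{sec:mainproof} deduces the theorem from it.

\subsection{Assumptions and Definitions}

\begin{definition}[RIP \cite{RFP}]
The map $\A$ has RIP at rank $k$ with constant $\delta_k\ge0$ if
\[
\bigl|\,\norm{\A(X)}^2-\normf{X}^2\,\bigr|\le\delta_k\normf{X}^2
\qquad\text{whenever }\rank X\le k.
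\]
\end{definition}

Throughout, $\delta$ is any RIP constant of $\A$ at rank $2r$. A \emph{second-order critical point} of a function is a point where its gradient is zero and its Hessian is PSD.

As in \cite{Park}, we call $W^\star=\left[\begin{smallmatrix}U^\star\\V^\star\end{smallmatrix}\right]\in\R^{(m+n)\times r}$ a \emph{balanced factorization} of $X^\star=U^\star V^{\star\top}$ if $\sigma_i(U^\star)=\sigma_i(V^\star)=\sigma_i(X^\star)^{1/2}$ for all $i\le r$. Every matrix of rank at most $r$ has one. It satisfies
\[
4g(W^\star)=\normf{U^{\star\top}U^\star}^2+\normf{V^{\star\top}V^\star}^2-2\normf{X^\star}^2=0 .
\]

\subsection{Problem Re-formulation}\label{sec:lift}

Let $J=\operatorname{diag}(I_m,-I_n)$, so that $g(W)=\frac14\normf{W^\top JW}^2$. For a symmetric matrix $M$ of order $m+n$, let $M_{12}$ be its upper right $m\times n$ block. Then $F(W)=\phi(WW^\top)$, where
\[
\phi(M):=\norm{\A(M_{12})-b}^2+\tfrac14\tr(JMJM).
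\]
This is a quadratic polynomial in $M$. Since $\tr(JHJH)=\normf{H}^2-4\normf{H_{12}}^2$ for symmetric $H$, its homogeneous quadratic part is
\begin{equation}\label{eq:q}
q(H):=\norm{\A(H_{12})}^2+\tfrac14\tr(JHJH)
=\tfrac14\normf{H}^2+\Bigl(\norm{\A(H_{12})}^2-\normf{H_{12}}^2\Bigr).
\end{equation}
We have $\rank H_{12}\le\rank H$ and $\normf{H_{12}}^2\le\frac12\normf{H}^2$, so RIP gives
\begin{equation}\label{eq:rip}
\frac{1-2\delta}{4}\normf{H}^2\le q(H)\le\frac{1+2\delta}{4}\normf{H}^2
\qquad\text{whenever }\rank H\le2r.
\end{equation}

\section{Main Results}

We compare a second-order critical point with an arbitrary point $Y$, which need not be balanced or optimal.

\begin{theorem}\label{thm:main}
Let $W$ be a second-order critical point of $F$. Then, for every $Y\in\R^{(m+n)\times r}$,
\[
\frac{1-10\delta}{16}\,\normf{WW^\top-YY^\top}^2\le F(Y).
\]
\end{theorem}

The main theorem of Park et al.\ follows by taking $Y=W^\star$.

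\begin{corollary}[Theorem 2.1 of \cite{Park}]\label{cor:park}
Let $W$ be a second-order critical point of $F$, and let $W^\star$ be any balanced factorization. Then
\[
\frac{1-5\delta_{2r}-544\delta_{4r}^2-1088\delta_{2r}\delta_{4r}^2}{8(40+68\delta_{2r})(1+\delta_{2r})}\,
\normf{WW^\top-W^\star W^{\star\top}}^2\le\norm{\A(U^\star V^{\star\top})-b}^2 .
\]
\end{corollary}

\begin{proof}
The right side is $F(W^\star)$, and the coefficient on the left is at most $1/320$. We may assume that this coefficient is positive, which forces $\delta_{4r}<1/20$. Theorem \ref{thm:main} with $\delta=\delta_{4r}$ then gives the inequality with the larger coefficient $1/32$.
\end{proof}

\begin{remark}[Exact measurements]
If $b=\A(X^\star)$, $\rank X^\star\le r$ and $\delta<1/10$, then every second-order critical point has $WW^\top=W^\star W^{\star\top}$. Hence $UV^\top=X^\star$, and $W$ is a global minimum.
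\end{remark}

\begin{remark}[Noise and approximately low rank]
Let $b=\A(X_0)+\xi$, with $X_0$ of any rank, and let $W^\star$ be a balanced factorization of a best rank-$r$ approximation $X^\star$ of $X_0$. If $\delta<1/10$, every second-order critical point satisfies
\[
\normf{WW^\top-W^\star W^{\star\top}}\le\frac{4}{\sqrt{1-10\delta}}\,\norm{\A(X_0-X^\star)+\xi}.
\]
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

We bound both $F(Y)-F(W)$ and $F(Y)+F(W)$ from below, and add the two bounds. Only the first uses optimality. We write
\[
E:=WW^\top-YY^\top .
\]

\subsection{Optimality conditions}

Let $\phi$ be any quadratic polynomial on symmetric matrices, with quadratic part $q$, and let the symmetric matrix $S$ be its gradient at $WW^\top$. Thus
\begin{equation}\label{eq:taylor}
\phi(WW^\top+H)=\phi(WW^\top)+\ip{S}{H}+q(H).
\end{equation}
Moving from $W$ to $W+tZ$ corresponds to $H=t(WZ^\top+ZW^\top)+t^2ZZ^\top$. Reading off the coefficients of $t$ and $t^2$, we see that a second-order critical point of $W\mapsto\phi(WW^\top)$ satisfies
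\begin{equation}\label{eq:opt}
SW=0,\qquad\ip{S}{ZZ^\top}+q(WZ^\top+ZW^\top)\ge0\quad\text{for all }Z.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

The following lemma, proved below, bounds the difference.

\begin{lemma}\label{lem:key}
Let $\phi$ be a quadratic polynomial on symmetric matrices. Suppose that, for some $\beta\ge0$, its quadratic part satisfies $q(H)\le\beta\normf{H}^2$ whenever $\rank H\le2$. If $W$ is a second-order critical point of $W\mapsto\phi(WW^\top)$, then for every $Y$ of the same size,
\begin{equation}\label{eq:difference}
\phi(YY^\top)-\phi(WW^\top)\ge q(E)-\beta\normf{E}^2 .
\end{equation}
\end{lemma}

For the sum, expand the trace in the definition of $q$:
\begin{equation}\label{eq:cross}
q(E)=\norm{\A(E_{12})}^2+g(W)+g(Y)-\tfrac12\normf{W^\top JY}^2 .
\end{equation}
The vector $\A(E_{12})$ is the difference of the residuals at $W$ and at $Y$, so its squared norm is at most $2f(W)+2f(Y)$. Therefore
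\begin{equation}\label{eq:sum}
F(Y)+F(W)\ge\tfrac12\,q(E).
\end{equation}
By \eqref{eq:rip}, the lemma applies with $\beta=(1+2\delta)/4$. Adding \eqref{eq:difference} and \eqref{eq:sum}, and using \eqref{eq:rip} for $E$, we obtain
\[
2F(Y)\ge\frac32\,q(E)-\frac{1+2\delta}{4}\normf{E}^2\ge\frac{1-10\delta}{8}\normf{E}^2 .
\]
This is the theorem. \qed

\subsubsection{Proof of Lemma \ref{lem:key}}

Multiplying $W$ and $Y$ on the right by any two orthogonal matrices changes neither the hypothesis nor the conclusion. By the SVD, we may therefore assume that \emph{$W^\top Y$ is diagonal}.

Let $w_j$ and $y_j$ be the columns of $W$ and $Y$. Let $z_j$ be $y_j$ minus its orthogonal projection onto the span of $w_j$. Then
\begin{equation}\label{eq:columns}
\begin{aligned}
\sum_j2\norm{w_j}^2\norm{z_j}^2
&=\sum_j\Bigl(2\norm{w_j}^2\norm{y_j}^2-2\ip{w_j}{y_j}^2\Bigr)
\le\sum_j\Bigl(\norm{w_j}^4+\norm{y_j}^4-2\ip{w_j}{y_j}^2\Bigr)\\
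&\le\normf{W^\top W}^2+\normf{Y^\top Y}^2-2\normf{W^\top Y}^2=\normf{E}^2 .
\end{aligned}
\end{equation}
The second inequality adds the squares of the off-diagonal entries of $W^\top W$ and $Y^\top Y$; those of $W^\top Y$ are zero.

Now take $Z=z_je_j^\top$ in \eqref{eq:opt}, where $e_j$ is the $j$th coordinate vector of $\R^r$. Since $Sw_j=0$ and $z_j\perp w_j$,
\[
-y_j^\top Sy_j=-z_j^\top Sz_j\le q(w_jz_j^\top+z_jw_j^\top)\le2\beta\norm{w_j}^2\norm{z_j}^2 .
\]
Summing over $j$ and using \eqref{eq:columns} gives $\ip{S}{E}=-\ip{S}{YY^\top}\le\beta\normf{E}^2$. By \eqref{eq:taylor} with $H=-E$, this is \eqref{eq:difference}. \qed

\section{What About Saddle Points and Larger RIP Constants?}\label{sec:more}

The proof of the main theorem is complete. We now draw two further consequences of the argument. In this section $Y=W^\star$ is a balanced factorization of $X^\star$, so that $E=WW^\top-W^\star W^{\star\top}$.

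The first strengthens \cite[Theorem 4.3]{Park}, which has the bound $-\sigma_r(X^\star)/7$ for $\delta_{4r}\le1/100$. Versions for approximate critical points, which we do not treat, are in \cite{GJZ,ZBL}.

\begin{theorem}\label{thm:saddle}
Let $b=\A(X^\star)$ and $\delta<1/6$. If $\nabla F(W)=0$ and $UV^\top\ne X^\star$, then
\[
\lambda_{\min}\bigl(\nabla^2F(W)\bigr)\le-(1-6\delta)\,\sigma_r(X^\star).
\]
\end{theorem}

\begin{proof}
Rotate as in the proof of Lemma \ref{lem:key}; this preserves the spectrum of the Hessian. Let $P$ be the projector onto the orthogonal complement of the column space of $W$, and this time take $z_j=Py_j$. These vectors are no longer than before, so $\sum_j2\norm{w_j}^2\norm{z_j}^2\le\normf{E}^2$. We still have $z_j\perp w_j$, and $SW=0$ gives $z_j^\top Sz_j=y_j^\top Sy_j$.

The quadratic form in \eqref{eq:opt} is half the Hessian. Summing it over $Z=z_je_j^\top$ gives
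\[
\tfrac12\lambda_{\min}\normf{PW^\star}^2\le-\ip{S}{E}+\frac{1+2\delta}{4}\normf{E}^2 .
\]
Since $F(W^\star)=0$, equation \eqref{eq:taylor} gives $\ip{S}{E}=F(W)+q(E)$, and \eqref{eq:cross} gives $F(W)\ge q(E)$. Hence, by \eqref{eq:rip},
\[
\lambda_{\min}\normf{PW^\star}^2\le-\frac{1-6\delta}{2}\normf{E}^2<0 .
\]
In particular $PW^\star\ne0$. Finally, $W^{\star\top}W^\star=2U^{\star\top}U^\star\succeq2\sigma_r(X^\star)I$, so
\[
\normf{E}^2\ge\normf{PE}^2=\normf{PW^\star W^{\star\top}}^2\ge2\sigma_r(X^\star)\normf{PW^\star}^2 .\qedhere
\]
\end{proof}

The second consequence is an error bound for every $\delta<1/2$. This threshold is known \cite{RZhang,MZ,TZhang}, and at $\delta=1/2$ problem \eqref{eq:problem} can have spurious second-order critical points \cite[Examples 1 and 2]{ZBL}. The point here is that Lemma \ref{lem:key} suffices to reach it.

\begin{theorem}\label{thm:sharp}
If $\delta<1/2$, every second-order critical point $W$ of $F$ satisfies
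\[
\normf{WW^\top-W^\star W^{\star\top}}\le\frac{16\sqrt{1+\delta}}{3(1-2\delta)}\,\norm{\A(X^\star)-b}.
\]
\end{theorem}

\begin{proof}
Put $X=UV^\top$, $\Delta=X-X^\star$, $\xi=b-\A(X^\star)$ and $\rho=\A(X)-b=\A(\Delta)-\xi$.

We first show that $D:=U^\top U-V^\top V$ is zero, as observed in \cite{Zhu}. In the direction $(UD,-VD)$, the derivative of $f$ is zero and that of $g$ is $\normf{UD}^2+\normf{VD}^2$. So $UD=0$ and $VD=0$, whence $D^2=0$ and $D=0$.

Thus $W$ minimizes $g$. It follows that $\nabla f(W)=0$, and that $W$ is also a second-order critical point of $f+(1+\delta)g$. As a polynomial in $WW^\top$, this function has quadratic part
\[
\tfrac{1+\delta}{4}\normf{H}^2+\Bigl(\norm{\A(H_{12})}^2-(1+\delta)\normf{H_{12}}^2\Bigr),
\]
so Lemma \ref{lem:key} applies with $\beta=(1+\delta)/4$. Suppose that $\rank(X-K)\le r$, and compare $W$ with a balanced factorization of $X-K$. The lemma gives $\norm{\rho-\A(K)}^2-\norm{\rho}^2\ge\norm{\A(K)}^2-(1+\delta)\normf{K}^2$, that is,
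\begin{equation}\label{eq:fixed}
2\ip{\rho}{\A(K)}\le(1+\delta)\normf{K}^2 .
\end{equation}
This is the fixed-point property of \cite{HLB}.

Let $\Pi$ be the orthogonal projector onto the column space of $U$, and choose
\[
K=\tfrac12(I+\Pi)\Delta,\qquad L=(I-2\Pi)K .
\]
Then $X-K=\frac12(I+\Pi)X^\star$ has rank at most $r$. Both $K$ and $L$ have rank at most $2r$, and
\[
\normf{L}=\normf{K},\qquad 3K+L=2\Delta,\qquad K-L=2\Pi\Delta .
\]
The matrix $K-L$ has the form $UC^\top$, so $\nabla_Vf(W)=0$ gives $\ip{\rho}{\A(K-L)}=0$. Adding this to \eqref{eq:fixed} and using RIP,
\begin{align*}
(1+\delta)\normf{K}^2\ge\ip{\rho}{\A(3K-L)}
&=\tfrac92\norm{\A(K)}^2-\tfrac12\norm{\A(L)}^2-\ip{\xi}{\A(3K-L)}\\
&\ge(4-5\delta)\normf{K}^2-4\sqrt{1+\delta}\,\norm{\xi}\,\normf{K}.
\end{align*}
Hence $3(1-2\delta)\normf{K}\le4\sqrt{1+\delta}\,\norm{\xi}$. Finally, $g(W)=g(W^\star)=0$, so comparing \eqref{eq:q} with \eqref{eq:cross} gives $\normf{E}\le2\normf{\Delta}=\normf{3K+L}\le4\normf{K}$.
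\end{proof}

\end{document}
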